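# A Short Proof of the Non-asymptotic Error Bound for Federated Gradient EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Weng and Feng (2024) bounded the estimation error of FedGrEM, a federated gradient EM algorithm for mixture models with heterogeneous and contaminated tasks. Their proof imports a deterministic theorem on multi-task learning, unrolls an error recursion, and repeats the analysis on shrinking balls. We prove their main theorem from first principles. The imported theorem is replaced by a few lines about projection onto a ball, and the repeated analysis by one inequality and one induction. We also obtain the explicit version of the theorem, with smaller constants, after two repairs. We add a small-noise condition on which the original proof relies, and we put a floor under the geometric rate in the localized bound. A Gaussian example shows that the localized bound is false without a floor.

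## 1. Introduction

In unsupervised federated learning, several clients fit mixture models to their own data and share only parameter estimates. Sharing should help when the clients are alike, and it should do little harm when they differ or when some are corrupted. Tian, Weng and Feng (2024), hereafter TWF, proposed FedGrEM for this problem. Their main result (Theorem 3.6, stated with explicit constants as Theorem A.8) quantifies both properties. This paper gives a short, self-contained proof.

We use the following notation. The Euclidean norm is $\|\cdot\|$, $[K]=\{1,\dots,K\}$, and $a\vee b=\max\{a,b\}$. The symbol $\lesssim$ hides an absolute constant. We write $\Pi_\tau$ for the projection onto the closed ball of radius $\tau>0$ around the origin. This map is 1-Lipschitz, satisfies $\langle y,\Pi_\tau y\rangle\ge\|\Pi_\tau y\|^2$, and has the property
$$\|\Pi_\tau y\|<\tau\quad\Longrightarrow\quad \Pi_\tau y=y. \tag{1}$$

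## 2. Federated Learning of Mixture Models

### 2.1 Problem Setting

There are $K$ tasks with $n$ observations each. For $k$ in an unknown set $S\subseteq[K]$, the observations $x_i^{(k)}$ are i.i.d. with density
$$\sum_{r=1}^R w_r^{(k)*}\,p_r^{(k)}(\,\cdot\,;\theta_r^{(k)*}).$$
For each $r$, the vectors $\{\theta_r^{(k)*}\}_{k\in S}\subseteq\mathbb R^d$ lie in a ball of unknown radius $h$. The mixture proportions of different tasks may be unrelated. The data outside $S$ are arbitrary, and $\epsilon=|S^c|/K$.

### 2.2 Related Works

**Federated EM:** Marfoq et al. (2021) introduced a federated EM method for mixtures, and Tian et al. (2022) studied penalized multi-task EM for Gaussian mixtures. The algorithm, assumptions, penalty schedule and form of the bound considered here are all due to TWF. We keep two ideas from their proof: splitting into large and small $h$, and using the pooled deviation bound once the clean tasks share one estimate.

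**Robust aggregation:** The result that TWF import as their Lemma E.1 comes from Duan and Wang (2023). That paper connects the central update below to the Huber loss and to soft thresholding. It shows that the update moves each estimate by a bounded amount and merges the estimates of similar tasks. Liu and Weng (2026) analyze such a Huber objective by minimizing its clean part and treating the outliers as a Lipschitz perturbation, again through a lemma of Duan and Wang. Clipping and Huber aggregation also appear in Karimireddy et al. (2021), Zhao et al. (2023) and Gaucher et al. (2026). The behavior described in our Lemma B.1 is therefore known, and what we supply is its direct proof.

**EM algorithm and localization:** The decomposition of gradient EM into a contracting population step and a sampling error follows Balakrishnan et al. (2017). Lemma B.2 is the classical gradient-step estimate (see Lan, 2020), proved here under assumptions that hold only on a ball. Iterated shrinking of radii appears in Koltchinskii and Panchenko (2000) and, for EM, in Dwivedi et al. (2020).

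### 2.3 The FedGrEM Algorithm

For $w=(w_r)_{r\in[R]}$ and $\theta=(\theta_r)_{r\in[R]}$, define the posterior and its two empirical summaries by
$$\pi_r^{(k)}(x;w,\theta)=\frac{w_r\,p_r^{(k)}(x;\theta_r)}{\sum_{s}w_s\,p_s^{(k)}(x;\theta_s)},\qquad \hat m_r^{(k)}(w,\theta)=\frac1n\sum_{i=1}^n\pi_r^{(k)}(x_i^{(k)};w,\theta),$$
$$\hat g_r^{(k)}(w,\theta)=\nabla_\vartheta\Big[\frac1n\sum_{i=1}^n\pi_r^{(k)}(x_i^{(k)};w,\theta)\log p_r^{(k)}(x_i^{(k)};\vartheta)\Big]_{\vartheta=\theta_r}.$$
Replacing sample averages by expectations defines $m_r^{(k)}$ and $g_r^{(k)}$. Round $t\ge1$ has two steps.

- **Local update.** With $\hat m_r^{(k)}$ and $\hat g_r^{(k)}$ evaluated at $(\hat w^{(k)[t-1]},\hat\theta^{(k)[t-1]})$, set
$$\hat w_r^{(k)[t]}=\hat m_r^{(k)},\qquad \tilde\theta_r^{(k)[t]}=\hat\theta_r^{(k)[t-1]}+\eta_r^{(k)}\hat g_r^{(k)}.$$
- **Central update.** For each $r$, set $\hat\theta_r^{(k)[t]}=\nu_k$, where $(\nu_1,\dots,\nu_K,c)$ is any minimizer of
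$$\sum_{k=1}^K\Big(\tfrac12\|\nu_k-y_k\|^2+\tau\|\nu_k-c\|\Big) \tag{2}$$
with $y_k=\tilde\theta_r^{(k)[t]}$ and $\tau=\lambda^{[t]}/\sqrt n$.

### 2.4 Our Contributions

First, we analyze the central update directly from its optimality conditions. No auxiliary clean problem or perturbation theorem is needed.

Second, we handle localization with a single inequality. The proof never unrolls the error recursion or repeats the analysis at a new radius.

Third, we sharpen the explicit bound. The factor $T$ in the iterative error disappears, the constants $54$ and $30$ become $8$ and $24$, and $\epsilon=1/3$ is allowed. Appendix A compares the two statements and explains the two repairs.

## 3. Theory

### 3.1 Generic Analysis

Fix $\delta\in(0,1)$ and radii $r_w,r_\theta>0$. For $k\in S$, let $\mathcal N_k(\xi)$ be the set of pairs $(w,\theta)$ with $|w_r-w_r^{(k)*}|\le r_w$ and $\|\theta_r-\theta_r^{(k)*}\|\le\xi$ for all $r$. Put
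$$\operatorname{dist}_k(w,\theta)=\sum_{r=1}^R\big(|w_r-w_r^{(k)*}|+\|\theta_r-\theta_r^{(k)*}\|\big),$$
$$q_r^{(k)}(\vartheta)=\mathbb E\big[\pi_r^{(k)}(x^{(k)};w^{(k)*},\theta^{(k)*})\log p_r^{(k)}(x^{(k)};\vartheta)\big].$$

**Assumption 3.1** (Concavity and smoothness). For $k\in S$, $r\in[R]$, and $\vartheta,\vartheta'$ within distance $r_\theta$ of $\theta_r^{(k)*}$,
$$-\tfrac{L_r^{(k)}}2\|\vartheta'-\vartheta\|^2\le q_r^{(k)}(\vartheta')-q_r^{(k)}(\vartheta)-\langle\nabla q_r^{(k)}(\vartheta),\vartheta'-\vartheta\rangle\le-\tfrac{\mu_r^{(k)}}2\|\vartheta'-\vartheta\|^2 .$$

**Assumption 3.2** (Contraction and convergence). Let $\bar\eta=\max_{k\in S,r}\eta_r^{(k)}$. There are constants $\kappa,\gamma>0$ and $E_1,E_2\ge0$, and a function $W\ge0$, with the following properties for each $k\in S$ and $r\in[R]$.

1. On $\mathcal N_k(r_\theta)$, we have $|m_r^{(k)}-w_r^{(k)*}|\le\kappa\operatorname{dist}_k$ and $\|g_r^{(k)}-\nabla q_r^{(k)}(\theta_r)\|\le\gamma\operatorname{dist}_k$.
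2. With probability at least $1-\frac{\delta}{3RK}$, we have $|\hat m_r^{(k)}-m_r^{(k)}|\le W(\xi)$ on $\mathcal N_k(\xi)$ for all $\xi>0$.
3. With probability at least $1-\frac{\delta}{3RK}$, we have $\bar\eta\|\hat g_r^{(k)}-g_r^{(k)}\|\le E_1$ on $\mathcal N_k(r_\theta)$.
4. With probability at least $1-\frac{\delta}{3R}$, whenever $(w^{(j)},\theta)\in\mathcal N_j(r_\theta)$ for all $j\in S$,
$$\Big\|\frac1{|S|}\sum_{j\in S}\eta_r^{(j)}\big(\hat g_r^{(j)}-g_r^{(j)}\big)(w^{(j)},\theta)\Big\|\le E_2 .$$

*Remark 3.3.* These conditions follow from Assumptions A.1, A.3 and A.5 of TWF. In their notation, $r_w=r_w^*$, $r_\theta=r_\theta^*$, and
$$W(\xi)=\mathcal W(n,\tfrac\delta{3RK},\xi),\qquad E_1=\bar\eta\,\mathcal E_1(n,\tfrac\delta{3RK}),\qquad E_2=\bar\eta\,\mathcal E_2(n,|S|,\tfrac\delta{3R}).$$
Item 4 is required only for a $\theta$ common to all clean tasks. The function $W$ need not be monotone or continuous.

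Define
$$\rho=\sqrt{1-\min_{k\in S,r}\eta_r^{(k)}\mu_r^{(k)}}+\bar\eta\gamma R+\kappa R,\qquad \tilde\kappa=119\rho,\qquad D=r_w+r_\theta,\qquad B=\frac{W(r_\theta)+2E_1}{1-\tilde\kappa}.$$

**Assumption 3.4** (Initialization, step size and noise level). Each task $k\in S$ starts in $\mathcal N_k(r_\theta)$ and uses $0<\eta_r^{(k)}\le1/L_r^{(k)}$. Moreover,
$$\tilde\kappa D\le\frac{r_\theta}{18},\qquad B\le\frac{r_\theta}{1080},\qquad \kappa RD+W(r_\theta)\le r_w. \tag{3}$$

The penalties are exactly those of TWF:
$$\lambda^{[0]}=\tfrac{15}{119}\sqrt n\,D,\qquad \lambda^{[t]}=\tilde\kappa\lambda^{[t-1]}+15\sqrt n\,[W(r_\theta)+2E_1].$$
We measure the error in round $t$ by $G_t=u_t+v_t$, where
$$u_t=\max_{k\in S,r}\|\hat\theta_r^{(k)[t]}-\theta_r^{(k)*}\|,\qquad v_t=\max_{k\in S,r}|\hat w_r^{(k)[t]}-w_r^{(k)*}|.$$

**Theorem 3.5** (Main result). *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $\epsilon\le1/3$. Let $\xi_1,\xi_2,\dots$ be any positive numbers with*
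$$\xi_1=r_\theta,\qquad(1-\rho)\,\xi_{t+1}\ge E_2+18\,W(\xi_t). \tag{4}$$
*With probability at least $1-\delta$, whatever the data outside $S$, every $T\ge1$ satisfies*
$$G_T\le 2D\bar\kappa^{\,T-1}+\frac{E_2+b+8\min\{h,2B\}+24\epsilon B}{1-\rho} \tag{5}$$
*for both of the following choices:*

- *(a) $\bar\kappa=\tilde\kappa$ and $b=W(r_\theta)$;*
- *(b) $\bar\kappa=\tilde\kappa\vee10^{-3}$ and $b=W(\xi_T)$.*

Take $W\equiv\mathcal R_w(n)$, $E_1=\bar\eta\mathcal R_\theta(n)$ and $E_2=\bar\eta\mathcal R_\theta(nK)$. Up to factors depending on $D$, $\bar\eta$ and $\tilde\kappa$, part (a) bounds the error by
$$\tilde\kappa^T+\mathcal R_\theta(nK)+\mathcal R_w(n)+\min\{h,\mathcal R_w(n)+\mathcal R_\theta(n)\}+\epsilon\,[\mathcal R_w(n)+\mathcal R_\theta(n)].$$
This is Theorem 3.6 of TWF. Part (b) is the localized bound corresponding to their Theorem A.8.

### 3.2 Proof Sketch of Theorem 3.5

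The residuals of the central update are projections onto a ball of radius $\tau$. Hence the update moves each estimate by at most $\tau$. This keeps the iterates near the truth and settles the case of large $h$.

The residuals also sum to zero, so their average over $S$ is small. When $h$ is small, the clean residuals are close to each other and therefore lie strictly inside the ball. By (1), the clean tasks then receive the same estimate, and $E_2$ replaces $E_1$ in the next round.

For localization, any radius in $(\xi_T,r_\theta]$ is crossed by the sequence $\xi_1,\dots,\xi_T$ at some step. At that step, (4) bounds the deviation by $1/18$ of the radius. An induction absorbs this linear term. The full proof is in Appendix B.1.

### 3.3 Example: Affine Deviation Bounds

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose $W(\xi)\le a\xi+b_0$ for all $\xi>0$, where $0<a\le1/38$. Let $\kappa_0=\tilde\kappa\vee10^{-3}\vee19a\le1/2$. With probability at least $1-\delta$, for all $T\ge1$,*
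$$G_T\lesssim D\kappa_0^{T-1}+E_2+b_0+\min\{h,B\}+\epsilon B.$$

The functions $W$ that TWF state for Gaussian mixtures and mixtures of regressions are affine. For bounded parameters and proportions of order $1/R$, the slope has order $R\sqrt{d/n}$ and the intercept has order $R/\sqrt n$, up to logarithms. The corollary thus gives a cost of heterogeneous proportions that is free of $d$. We do not revisit their verification of the assumptions for these two models.

## 4. Discussions

The proof is deterministic after one union bound, and it uses nothing about the outliers except their number. It therefore also covers an adversary who sees the clean data and changes its messages in every round. We have not optimized the constants, including the floor $10^{-3}$. A better order for the outlier term would likely require another aggregation rule. In the Gaussian mean model, Tian et al. (2026) prove a lower bound of order $\epsilon\sqrt{d/n}$ for a class of penalized estimators that includes (2).

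# Appendix

## A. Comparison with the Formal Statement of TWF

In our notation, Assumption A.7 of TWF consists of the same initialization and step-size conditions, together with
$$\begin{gathered}\tilde\kappa D\le\tfrac{1}{18}r_\theta,\qquad \kappa RD\le\tfrac9{1199}r_w,\qquad E_1\le\tfrac13r_w,\\ W(r_\theta)\vee2E_1\le\tfrac{(1-\rho)(1-\tilde\kappa)}{2160}r_\theta,\qquad E_2\le\tfrac{1-\rho}{20}r_\theta.\end{gathered} \tag{6}$$
For $\epsilon<1/3$, their Theorem A.8 asserts that, with probability at least $1-\delta$,
$$u_T\vee v_T\le20T\tilde\kappa^{T-1}(r_w\vee r_\theta)+\frac{E_2+W(r^*_{\theta,T})+54\min\{h,2B\}+30\epsilon B}{1-\rho}. \tag{7}$$
Here $r^*_{\theta,1}=r_\theta$ and $r^*_{\theta,t+1}=A_t+18W(r^*_{\theta,t})/(1-\rho)$, for explicit numbers $A_t>E_2/(1-\rho)$. When $h=\epsilon=0$, the first of these is $A_1=9\tilde\kappa D+E_2/(1-\rho)$.

These radii satisfy (4). Theorem 3.5(b) therefore implies (7) term by term, subject to the following two points.

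**The proportions must stay in their neighborhood.** The first two conditions in (3) follow from (6). The third also follows if $W(r_\theta)\le2E_1$ or $r_\theta\le2000r_w$, but not in general. It keeps the estimated proportions in the only region where the model assumptions apply. TWF rely on such a condition too. The last display in Part 2 of their proof asserts an inequality that, at $t=1$, implies ours. We list it as a hypothesis.

**The localized rate needs a floor.** If $\tilde\kappa\ge10^{-3}$, we obtain (7) as printed. For smaller $\tilde\kappa$, we obtain either of two versions:

- all four statistical terms of (7), with $10^{-3}$ in place of $\tilde\kappa$ in the iterative term, by part (b);
- the printed iterative term, with $W(r_\theta)$ in place of $W(r^*_{\theta,T})$, by part (a).

The unmodified bound does not hold for all small $\tilde\kappa$. The example below uses an initialization that depends on the data. This is allowed, since the assumptions restrict only its distance from the truth.

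**Proposition A.1.** *There is a two-component spherical Gaussian mixture with $h=\epsilon=0$ and $\delta=1/2$, and an initialization, such that Assumptions 3.1, 3.2 and 3.4 and all of (6) hold, yet (7) fails at $T=2$ with probability greater than $1/2$.*

This proposition plays no part in the proof of Theorem 3.5.

## B. Proofs

### B.1 Proof of Theorem 3.5

We start with one lemma for each step of the algorithm.

**Lemma B.1** (Central update). *Let $y_1,\dots,y_K\in\mathbb R^d$ and $\tau>0$. Every minimizer of (2) satisfies $\|\nu_k-y_k\|\le\tau$ for all $k$. If in addition*
$$\max_{j,k\in S}\|y_j-y_k\|+\frac{\epsilon}{1-\epsilon}\tau<\tau,$$
*then $\nu_k=c$ for all $k\in S$, and $\big\|c-|S|^{-1}\sum_{k\in S}y_k\big\|\le\frac\epsilon{1-\epsilon}\tau$.*

*Proof.* Let $a_k=y_k-\nu_k$. Minimizing over $\nu_k$ is soft thresholding, so $a_k=\Pi_\tau(y_k-c)$ and $\|a_k\|\le\tau$. A common translation of $c$ and all the $\nu_k$ leaves the penalty unchanged, so optimality gives $\sum_{k=1}^Ka_k=0$. The average $\bar a=|S|^{-1}\sum_{k\in S}a_k$ thus satisfies $\|\bar a\|\le\tau|S^c|/|S|=\frac\epsilon{1-\epsilon}\tau$. Since $\Pi_\tau$ is 1-Lipschitz, each $k\in S$ has
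$$\|a_k\|\le\|a_k-\bar a\|+\|\bar a\|\le\max_{j\in S}\|y_k-y_j\|+\frac\epsilon{1-\epsilon}\tau<\tau .$$
By (1), $a_k=y_k-c$, which means $\nu_k=c$. Averaging over $S$ gives $|S|^{-1}\sum_{k\in S}y_k-c=\bar a$. ∎

**Lemma B.2** (Gradient step). *Let $f$ satisfy the inequalities of Assumption 3.1, with constants $\mu>0$ and $L$, on the ball of radius $r_\theta$ around a maximizer $\vartheta^*$. For $\vartheta$ in this ball and $0<\eta\le1/L$,*
$$\|\vartheta+\eta\nabla f(\vartheta)-\vartheta^*\|\le\sqrt{1-\eta\mu}\,\|\vartheta-\vartheta^*\|.$$

*Proof.* Translate so that $\vartheta^*=0$. Put $g=\nabla f(\vartheta)$, $y=\vartheta+\eta g$ and $v=\Pi_{r_\theta}y$. Then
$$\langle g,v-\vartheta\rangle-\tfrac1{2\eta}\|v-\vartheta\|^2\le f(v)-f(\vartheta)\le f(0)-f(\vartheta)\le-\langle g,\vartheta\rangle-\tfrac\mu2\|\vartheta\|^2 .$$
Multiplying by $2\eta$ and rearranging gives $2\langle y,v\rangle-\|v\|^2\le(1-\eta\mu)\|\vartheta\|^2$. The left side is at least $\|v\|^2$, and the right side is less than $r_\theta^2$. So $v=y$ by (1), and the bound follows. ∎

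By a union bound, items 2–4 of Assumption 3.2 hold for all $k\in S$ and $r\in[R]$ with probability at least $1-\delta$. We work on this event.

Write $\omega(x)=\inf\{W(\xi):\xi\ge x,\ \xi>0\}$. Let $s_t=\lambda^{[t]}/(15\sqrt n)$, so that round $t$ uses $\tau=15s_t$. The penalty schedule gives $s_t=\tilde\kappa^tD/119+(1-\tilde\kappa^t)B$. By (3), $\tilde\kappa\le1/18$ and
$$\tfrac{17}{18}B\le s_t\le\tfrac1{119}\tilde\kappa^tD+B\le\tfrac1{700}r_\theta\qquad(t\ge1). \tag{8}$$

**(I) Part 1: A bound valid for every $h$.**

Suppose the clean iterates of round $t-1$ lie in their sets $\mathcal N_k(r_\theta)$ and $G_{t-1}\le119s_{t-1}$. This holds for $t=1$.

We have $q_r^{(k)}(\vartheta)=w_r^{(k)*}\int p_r^{(k)}(\cdot\,;\theta_r^{(k)*})\log p_r^{(k)}(\cdot\,;\vartheta)$, so $\theta_r^{(k)*}$ maximizes $q_r^{(k)}$ by Jensen's inequality. Also $\mu_r^{(k)}>0$ because $\rho<1$, and $\operatorname{dist}_k\le RG_{t-1}$ at the current iterate. Lemma B.2 and items 1–2 of Assumption 3.2 now give, for $k\in S$,
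$$\big\|\tilde\theta_r^{(k)[t]}-\theta_r^{(k)*}-N_r^{(k)}\big\|\le(\rho-\kappa R)\,G_{t-1},\qquad v_t\le\kappa R\,G_{t-1}+\omega(u_{t-1}). \tag{9}$$
Here $N_r^{(k)}=\eta_r^{(k)}(\hat g_r^{(k)}-g_r^{(k)})$ is evaluated at the iterate of round $t-1$, and $\|N_r^{(k)}\|\le E_1$ by item 3. Since $\rho G_{t-1}\le\tilde\kappa s_{t-1}$,
$$\max_{k\in S,r}\|\tilde\theta_r^{(k)[t]}-\theta_r^{(k)*}\|+v_t\le\rho G_{t-1}+E_1+W(r_\theta)\le s_t. \tag{10}$$
By Lemma B.1, the central update adds at most $15s_t$. Hence
$$G_t\le16s_t\le r_\theta/40. \tag{11}$$
Moreover $v_t\le\kappa RD+W(r_\theta)\le r_w$. The supposition thus holds for round $t$, and by induction (9)–(11) hold for all $t\ge1$.

If $h>2B$, then (8) and (11) give $G_T\le D\tilde\kappa^T+8\min\{h,2B\}$, which implies (5). From now on, assume $h\le2B$.

**(II) Part 2: The clean tasks share one estimate.**

For each $r$ and $t\ge1$, (10) and (8) show that $\{\tilde\theta_r^{(k)[t]}\}_{k\in S}$ has diameter at most $2h+2s_t\le7s_t<\tau/2$. Since $\frac\epsilon{1-\epsilon}\le\frac12$, the second part of Lemma B.1 applies in every round. In particular, $\hat\theta^{(k)[t]}$ is the same for all $k\in S$.

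For $t\ge2$, item 4 of Assumption 3.2 therefore bounds the norm of the average of $N_r^{(k)}$ over $S$ by $E_2$. Each $\theta_r^{(k)*}$ is within $2h$ of the average of $\{\theta_r^{(j)*}\}_{j\in S}$. Combining these facts with (9) and Lemma B.1 gives
$$u_t\le(\rho-\kappa R)\,G_{t-1}+E_2+2h+\tfrac{15\epsilon}{1-\epsilon}s_t .$$
Set $H=8h+24\epsilon B$. By (8), the last two terms sum to at most
$$2h+\tfrac{45}2\epsilon B+\tfrac{15}{238}\tilde\kappa^tD\le\tfrac{17}{18}H+\tfrac1{15}\tilde\kappa^tD.$$
Together with the bound on $v_t$ in (9), this yields, for $t\ge2$,
$$u_t\le J_t,\qquad G_t\le J_t+\omega(u_{t-1}),\qquad\text{where } J_t=\rho G_{t-1}+E_2+\tfrac{17}{18}H+\tfrac1{15}\tilde\kappa^tD. \tag{12}$$

**(III) Part 3: Localization.**

Fix $T$. Let $\beta=0$ in case (a) and $\beta=1/18$ in case (b), so that $\beta\le79\bar\kappa$ in both cases. We claim that
$$\omega(x)\le b\vee\beta\,[(1-\rho)x-E_2]\qquad(0\le x\le r_\theta). \tag{13}$$
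This is immediate in case (a), and in case (b) when $x\le\xi_T$. Otherwise $\xi_T<x\le\xi_1$, so $\xi_{j+1}<x\le\xi_j$ for some $j<T$. Then (4) gives $18\,\omega(x)\le18\,W(\xi_j)\le(1-\rho)x-E_2$, as claimed.

Put $F=(E_2+b+H)/(1-\rho)$ and $\Delta_t=2D\bar\kappa^{\,t-1}$. We show by induction that
$$u_t\le F+\Delta_t/80,\qquad G_t\le F+\Delta_t\qquad(t\ge1). \tag{14}$$
For $t=1$, both bounds follow from (11). Suppose they hold at $t-1$. Using $\rho\Delta_{t-1}\le\Delta_t/119$, $\tilde\kappa^tD/15\le\Delta_t/540$ and $\frac1{119}+\frac1{540}<\frac1{80}$, we get
$$J_t\le F-b-\frac H{18}+\frac{\Delta_t}{80}.$$
By (13) and the bound on $u_{t-1}$,
$$\omega(u_{t-1})\le b\vee\beta\Big(b+H+\frac{\Delta_{t-1}}{80}\Big)\le b+\frac H{18}+\frac{79\Delta_t}{80}.$$
Substituting these two bounds into (12) proves (14). At $t=T$, this is (5). ∎

### B.2 Proof of Corollary 3.6

Let $\xi_1=r_\theta$ and $\xi_{t+1}=19(a\xi_t+b_0)+2E_2$. This sequence satisfies (4) because $\rho\le1/19$. Since $19a\le1/2$, we have $\xi_T\le(19a)^{T-1}r_\theta+38b_0+4E_2$. Hence $W(\xi_T)\le(19a)^Tr_\theta+2b_0+E_2$, and Theorem 3.5(b) gives the result. ∎

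### B.3 Proof of Proposition A.1

Fix $\ell=10^6$ and $\alpha=10^{-8}$. Take $K$ independent tasks, each with law
$$\tfrac12N(\theta_1^*,\sigma^2I_d)+\tfrac12N(\theta_2^*,\sigma^2I_d),\qquad\|\theta_1^*-\theta_2^*\|=3\ell,\qquad\sigma^2=\alpha^2\ell^2n/d.$$
Let $r_\theta=\ell$, $r_w=1/4$ and $\eta=2\sigma^2$. Assumption 3.1 holds with $\mu=L=1/\eta$.

Below, $o(1)$ denotes a quantity whose size has a deterministic bound tending to zero as first $d\to\infty$, then $n\to\infty$, then $K\to\infty$. These bounds are uniform over $\mathcal N_k(\ell)$. The constants $c,C>0$ depend only on $\ell$.

**(I) Part 1: Population quantities.**

Write an observation as $x=\theta_z^*+\zeta$, where $z$ is its label, and let $z'$ be the other label. On $\mathcal N_k(\ell)$,
$$\log\frac{\pi_{z'}}{\pi_z}=\log\frac{w_{z'}}{w_z}+\frac{\langle\zeta,\theta_{z'}-\theta_z\rangle-M}{\sigma^2}, \tag{15}$$
where $M=\frac12(\|\theta_z^*-\theta_{z'}\|^2-\|\theta_z^*-\theta_z\|^2)\in[\frac32\ell^2,8\ell^2]$. The inner product is a centered Gaussian of variance at most $25\ell^2\sigma^2$, so $\mathbb E[\pi_1\pi_2]\le Ce^{-c/\sigma^2}$.

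Along the segment from the truth to $(w,\theta)$, the derivative of $\pi_r$ is $\pm\pi_1\pi_2$ times the derivative of the log-odds. For $\sigma\le1$, the latter has $L^4$ norm at most $C\sigma^{-2}\operatorname{dist}_k(w,\theta)$. The projection of the score $\sigma^{-2}(x-\theta_r)$ on any unit vector has $L^4$ norm at most $C\sigma^{-2}$. Hölder's inequality gives item 1 of Assumption 3.2 with $\kappa=\gamma=C\sigma^{-4}e^{-c/(2\sigma^2)}$. Consequently
$$\tilde\kappa=o(1),\qquad m_r=\tfrac12+o(1),\qquad \eta g_r=\theta_r^*-\theta_r+o(1).$$

**(II) Part 2: Uniform convergence.**

Consider the event on which both of the following hold:

- in every task, the fraction of each label is within $n^{-1/4}$ of $1/2$;
- the $nK$ vectors $\zeta/(\alpha\ell\sqrt n)$, together with $(\theta_1^*-\theta_2^*)/(3\ell)$, have a Gram matrix within $d^{-1/4}$ of the identity in operator norm.

For any fixed $K$, Chebyshev's inequality shows that this event has probability above $1-\delta/(6K)$ once $n$ and then $d$ are large. We work on it. The Gram bound gives $\langle\zeta,\theta_1^*-\theta_2^*\rangle=o(1)$ and, for every vector $\phi$,
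$$\#\{\text{observations in all tasks with }|\langle\zeta,\phi\rangle|\ge\ell^2\}\le\tfrac54\alpha^2n\|\phi\|^2/\ell^2. \tag{16}$$

For $(w,\theta)\in\mathcal N_k(\xi)$ with $\xi\le\ell$, take $\phi=(\theta_1-\theta_1^*)-(\theta_2-\theta_2^*)$. By (15) and (16), $\pi_{z'}=o(1)$ for all but at most $5\alpha^2n\xi^2/\ell^2$ exceptional observations. We may therefore take
$$W(\xi)=5\alpha^2\xi^2/\ell^2+o(1)\quad(\xi\le\ell),\qquad W(\xi)=1\quad(\xi>\ell).$$

Next, write
$$\eta\hat g_r=\frac2n\sum_i\pi_r(x_i)(\theta^*_{z_i}-\theta_r)+\frac2n\sum_i\pi_r(x_i)\zeta_i. \tag{17}$$
For arbitrary coefficients $\pi_r(x_i)\in[0,1]$, the second term has norm at most $3\alpha\ell$, and its average over the tasks has norm at most $3\alpha\ell/\sqrt K$. The first term equals $\theta_r^*-\theta_r+o(1)$, up to an error of $8\ell/n$ per exceptional observation. For a common $\theta$, there are at most $5\alpha^2n$ exceptions in all tasks together.

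Thus $E_1=4\alpha\ell=0.04$ and $E_2=o(1)$ are valid choices. Conditions (3) and (6) hold once the $o(1)$ terms are small enough.

**(III) Part 3: Two rounds of the algorithm.**

Let $p=(\alpha/20)^2$ and $p'=(p\alpha/10)^2$. In each task $k$, choose a set $I_k$ of $\lfloor pn\rfloor$ observations with label 2. In task 1, choose a further set $I_0$ of $\lfloor p'n\rfloor$ such observations, disjoint from $I_1$. Let $e_j$ be the unit vector along the sum of the noise vectors in $I_j$. Then $\langle\zeta,e_j\rangle$ equals $\alpha\ell\sqrt{n/|I_j|}+o(1)$ on $I_j$, and $o(1)$ elsewhere. Initialize with
$$\hat w^{(k)[0]}=(\tfrac12,\tfrac12),\qquad\hat\theta_1^{(k)[0]}=\theta_1^*+\tfrac\ell2(e_k-e_0),\qquad\hat\theta_2^{(k)[0]}=\theta_2^*.$$
This point lies in $\mathcal N_k(\ell)$. Outside the event of Part 2, initialize at the truth.

In round 1 of task $k$, the inner product in (15) is $10\ell^2+o(1)$ on $I_k$ and at most $o(1)$ elsewhere. Up to $o(1)$ errors in the posteriors, exactly the observations in $I_k$ receive the wrong label. The first term of (17) is therefore $o(1)$ for $r=2$, and for $r=1$ it is
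$$(\theta_1^*-\hat\theta_1^{(k)[0]})+2p\,(\theta_2^*-\hat\theta_1^{(k)[0]})+o(1).$$

Since $h=\epsilon=0$, Part 2 of Section B.1 shows that the central update returns the plain average. The average of $e_1,\dots,e_K$ is $o(1)$, and so is the average of the second term of (17). Hence
$$\hat\theta_1^{(k)[1]}=\theta_1^*+2p(\theta_2^*-\theta_1^*)+p\ell e_0+o(1),\qquad\hat\theta_2^{(k)[1]}=\theta_2^*+o(1).$$

Apply (16) to the difference of these two remainders, and discard the resulting $o(1)$ fraction of the observations of task 1. For the remaining observations, the inner product in (15) in round 2 is at least $9\ell^2-o(1)$ on $I_0$, because $p\ell\cdot\alpha\ell/\sqrt{p'}=10\ell^2$. Elsewhere it is at most $\ell^2+o(1)$. It follows that
$$v_2\ge\hat w_1^{(1)[2]}-\tfrac12=p'+o(1)=6.25\times10^{-8}\alpha^6+o(1).$$

On the other hand, $A_1=o(1)$, so $r^*_{\theta,2}=90\alpha^2+o(1)$. At $T=2$, the right side of (7) equals
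$$5\alpha^2(90\alpha^2)^2/\ell^2+o(1)=4.05\times10^{-8}\alpha^6+o(1).$$
For suitably large $K$, $n$ and $d$, the bound (7) therefore fails on an event of probability greater than $1/2$. ∎
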